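\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\e{\varepsilon}
\def\F{\mathcal{F}}
\def\K{\mathcal{K}}
\def\cH{\mathcal{H}}
\def\cW{\mathcal{W}}
\def\U{\mathcal{U}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Law}{Law}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}
\title{Removing the weight in the control of a heat equation\\ with Dirichlet boundary noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a heat equation on the half-line, with a bounded Lipschitz reaction term, whose Dirichlet datum is the sum of a white noise and an unconstrained control. The running cost is quadratic in the control and is the $p$-th power of the state. It is finite only if a weight hides the boundary, and we determine what happens to the optimally controlled boundary input when the weight is removed. For every $p>1$ its law has a limit that does not depend on the shape of the weight. The limit is equivalent to the law of the noise if $p<2$. If $2\le p<3$ it is singular with respect to that law but has the same quadratic variation, and we find the exact order of divergence of the control energy. If $p\ge3$ the control cancels the noise completely.
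\end{abstract}

\section{Introduction}
Da Prato and Zabczyk showed in \cite{DPZ} that the heat equation with white noise in the Dirichlet condition has no $L^2$-valued solution, and Al\`os and Bonaccorsi \cite{AB} solved it in spaces with a weight that vanishes at the boundary. The control theory of this equation has been built in those spaces. Fabbri and Goldys \cite{FG} solved the linear quadratic problem, Guatteri \cite[Section 5.2]{G} proved a maximum principle for the semilinear equation, and Masiero \cite{Mas} treated dynamic programming. As pointed out in \cite{G}, the weight restricts the admissible costs: in the example given there the cost itself carries the factor $(x\wedge1)^{1+\theta}$.

Nothing in the model selects this factor, or the length $1$ on which it acts. We ask whether the optimal behaviour forgets the weight when that length tends to zero. Consider
\begin{equation}\label{state}
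\left\{\begin{array}{l}
\partial_tv(t,x)=\partial_x^2v(t,x)+f(v(t,x)),\qquad t\in[0,T],\ x>0,\\[3pt]
v(t,0)=u_t+\dot W_t,\qquad v(0,x)=v^0(x),
\end{array}\right.
\end{equation}
where $f$ is bounded and Lipschitz and $|v^0(x)|\le C(x\wedge1)$. For $p>1$ let
\begin{equation}\label{cost}
J_\e(u)=\E\int_0^T\!\!\int_0^1\rho\Big(\frac x\e\Big)\frac{|v(t,x)|^p}{p}\,dx\,dt+\frac12\,\E\int_0^Tu_t^2\,dt .
\end{equation}
Here $0\le\rho\le1$, $\rho(\infty)=1$, and $\rho$ vanishes at $0$ to an order greater than $p-1$. Without the weight every control has infinite cost. Let $u^\e$ be any controls with $J_\e(u^\e)-\inf J_\e\to0$, and let $Y^\e=W+\int_0^\cdot u^\e_s\,ds$ be the integrated boundary input. We prove (Theorem \ref{main}) that the law of $Y^\e$ converges to a limit independent of $\rho$, and that there are three regimes.
\begin{itemize}
\item If $1<p<2$, the controls stay bounded in $L^2$ and the limit is equivalent to Wiener measure. For $f=0$ they converge, and their limit satisfies the maximum principle with no weight.
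\item If $2\le p<3$, the energy $\E\int_0^T(u^\e_t)^2dt$ has order $\log(1/\e)$ for $p=2$ and $\e^{4-2p}$ for $p>2$. The limit is singular with respect to Wiener measure and has quadratic variation $t$. For $p>2$ it is neither Gaussian nor the law of a semimartingale, so even measure-valued controls cannot produce it.
\item If $p\ge3$, then $\int_0^\cdot u^\e_s\,ds\to-W$. The state converges to the deterministic solution with zero boundary datum.
\end{itemize}

The exponents can be guessed as follows. At distance $x$ from the boundary the state has size $1/x$ and changes in times of order $x^2$. A parabolic box of that size therefore costs $x^{3-p}$, while damping the corresponding mode of the noise by a fraction $\delta$ costs $\delta^2$. The best fraction is $x^{3-p}$, which is small only if $p<3$. The $x^{-2}$ boxes of that size require the energy $x^{4-2p}$, which is summable over dyadic $x$ only if $p<2$.

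By the formula of Bou\'e and Dupuis \cite{BD}, the optimal law is a Gibbs measure on Wiener space. Barashkov and Gubinelli \cite{BG} used this formula to study a singular Gibbs measure through a control problem, and we use it in the opposite direction. The key point for $2\le p<3$ is a covariance estimate for even log-concave measures (Lemma \ref{cov}). It bounds the influence of a layer near the boundary by the Hessian of its cost, instead of the gradient, and it covers the whole range $p<3$ with no expansion of the divergent value. For $p\ge3$ we play the Cram\'er--Rao inequality against the Brascamp--Lieb inequality, using a local energy bound that comes from the Gaussian correlation inequality.

To our knowledge the limit $\e\to0$ of these control problems has not been studied in the literature. Related phenomena are known without control: a quadratic functional of a linear equation with Brownian boundary data is renormalized in \cite{Ren}, and limits in which a noise or a boundary condition is lost appear in \cite{HRW,GH}.

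In section 2 we state the problem and identify the optimal law. Section 3 contains the estimates for log-concave measures. In section 4 we treat the three regimes and prove the main theorem, and section 5 gives two examples.

\section{Preliminaries and statement of the problem}
\subsection{Notation}
Fix $T>0$ and $p>1$, and put $\ell(r)=|r|^p/p$. The symbol $\iint$ denotes integration in $(t,x)$ over $(0,T)\times(0,1)$. Constants $c,C>0$ may change from line to line. They do not depend on $\e$, $t$, $x$, or on the dimension of an approximation, and $\e$ is always small.

Let $\cH=L^2(0,T)$, with norm $|\cdot|$. Let $\cW$ be the space of continuous paths $y$ on $[0,T]$ with $y(0)=0$, and $\gamma$ the Wiener measure on it. For $h\in\cH$ we write $\xi(h)=\int_0^Th\,dy$. The gradient $D$ is normalized by $D\xi(h)=h$, and $\Ent(\cdot|\cdot)$ is the relative entropy.

Let $e^{tA}$ be the Dirichlet heat semigroup on $(0,\infty)$ and $\Gamma_t(x,x')$ its kernel. The reflection formula gives
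\begin{equation}\label{heat}
e^{tA}1\le1\wedge\frac x{\sqrt t},\qquad e^{tA}x=x,\qquad e^{tA}x^3=x^3+6tx,\qquad \Gamma_t(x,x')\le\frac C{\sqrt t}\Big(1\wedge\frac x{\sqrt t}\Big).
\end{equation}
The boundary kernel is $K(t,x)=x(4\pi t^3)^{-1/2}e^{-x^2/4t}$ for $t>0$, and $K=0$ for $t\le0$. It is a probability density in $t$. We set
\[
k_{t,x}=K(t-\cdot,x)\in\cH,\qquad \K h(t,x)=\K_xh(t)=\langle k_{t,x},h\rangle,\qquad \K^*\phi=\int_0^1\K_x^*\phi(\cdot,x)\,dx .
\]
Since $K(t,x)=x^{-2}K(t/x^2,1)$, we have
\begin{equation}\label{k}
|\partial_t^dk_{t,x}|\le C_d\,x^{-1-2d}\quad(d\ge0),\qquad |k_{t,x}|\ge c/x\quad\text{if }t\ge Tx^2 .
\end{equation}
By Young's inequality
\begin{equation}\label{young}
|\K_xh|\le|h|,\qquad |\K_xh|\le Cx^{-1}|h|_{L^1},\qquad |\K_xh|_\infty\le|h|_\infty .
\end{equation}
Moreover $\K_x^*h\to h$ in $\cH$ as $x\to0$.

\subsection{The state equation and the weighted control problems}
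Let $W$ be a real Brownian motion and $(\F_t)$ its augmented filtration. The set $\U$ of admissible controls consists of the real progressive processes with $\|u\|^2=\E\int_0^Tu_t^2dt<\infty$. We put $Y^u=W+\int_0^\cdot u_s\,ds$. The following hypotheses are in force throughout.
\begin{enumerate}
\item[{\bf(A)}] $f:\R\to\R$ is bounded and Lipschitz, and $v^0$ is measurable with $|v^0(x)|\le C(x\wedge1)$.
\item[{\bf(B)}] $\rho:(0,\infty)\to[0,1]$ is measurable, $\rho(x)\to1$ as $x\to\infty$, and $\rho(x)\le Cx^\kappa$ for some $\kappa>p-1$.
\end{enumerate}
We write $\rho_\e(x)=\rho(x/\e)$ and fix $L_0>0$ such that $\rho\ge1/2$ on $[L_0,\infty)$.

For $y\in\cW$ put $z(t,x)=\xi(k_{t,x})=\int_0^t\partial_tK(t-s,x)y(s)\,ds$, and consider
\begin{equation}\label{mild}
v=z+n,\qquad n(t)=e^{tA}v^0+\int_0^te^{(t-s)A}f(z(s)+n(s))\,ds .
\end{equation}
For $y=Y^u$ this is the mild form of \eqref{state}.

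\begin{proposition}\label{wp}
For every $y\in\cW$ equation \eqref{mild} has a unique bounded solution $n$, and $|n(t,x)|\le Cx$ uniformly in $y$. For every $\delta\in(0,1)$ the map $y\mapsto v$ from $\cW$ to $L^p((0,T)\times(\delta,1))$ is continuous and bounded on bounded sets.
\end{proposition}
\begin{proof}
The semigroup is a contraction in the supremum norm. Hence the solution is unique and the Picard iterates converge uniformly in $(t,x,y)$. For fixed $(t,x)$ each iterate is continuous in $y$, by dominated convergence and $|z(t,x)|\le Cx^{-2}|y|_\infty$. The bound on $n$ follows from \eqref{heat}, and the last assertion from dominated convergence.
\end{proof}

We denote by $v^u$ the state for $y=Y^u$, and by $\hat v$ the uncontrolled state. Then
\begin{equation}\label{diff}
|v^u-\hat v-\K u|\le Cx .
\end{equation}
By \eqref{k} and \eqref{young}, $\E\int_0^T|v^u(t,x)|dt\ge c/x-C(1+\|u\|)$. So the unweighted cost is infinite for every $u\in\U$. On the other hand $J_\e(0)<\infty$, because $\int_0^1\rho_\e x^{-p}dx<\infty$. We set $V_\e=\inf_\U J_\e$ and call a family $(u^\e)\subset\U$ \emph{asymptotically optimal} if $J_\e(u^\e)-V_\e\to0$. Any family of optimal controls has this property.

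Define on $\cW$
\[
\Phi_\e=\iint\rho_\e\,\ell(z),\qquad \Psi_\e=\iint\rho_\e\,[\ell(v)-\ell(z)],
\]
the second on the linear space $\{\Phi_\e<\infty\}$, which has full measure. Define the probability measures
\[
\mu_\e\propto e^{-\Phi_\e}\gamma,\qquad \nu_\e\propto e^{-\Phi_\e-\Psi_\e}\gamma .
\]
The functional $\Phi_\e$ is even and convex, and $\nu_\e=\mu_\e$ when $f=0$ and $v^0=0$.

\begin{proposition}\label{gibbs}
For every $u\in\U$,
\begin{equation}\label{ent}
\Ent(\Law Y^u|\gamma)\le\tfrac12\|u\|^2,\qquad \Ent(\Law Y^u|\nu_\e)\le J_\e(u)-V_\e .
\end{equation}
If $(u^\e)$ is asymptotically optimal, then $\Law Y^{u^\e}-\nu_\e\to0$ in total variation.
\end{proposition}
\begin{proof}
The first inequality is \cite[Proposition 1]{Leh}. The Bou\'e--Dupuis formula, in the form \cite[Theorem 1.1]{HW}, states that $-\log\E_\gamma e^{-F}=\inf_\U\{\E F(Y^u)+\frac12\|u\|^2\}$ if $F$ and $e^{-F}$ are $\gamma$-integrable. With $F=\Phi_\e+\Psi_\e\ge0$ it gives $d\nu_\e/d\gamma=e^{V_\e-F}$, and the second inequality follows from the first. The last assertion follows from Pinsker's inequality.
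\end{proof}

\section{Estimates for the symmetric problem}
We use the following known results. In (I1) and (I2), $\mu\propto e^{-|\xi|^2/2-\Phi(\xi)}d\xi$ is a probability measure on $\R^N$, with $\Phi$ convex and $C^2$.
\begin{enumerate}
\item[(I1)] $\Var_\mu F\le\E_\mu\langle(I+D^2\Phi)^{-1}DF,DF\rangle$, see \cite{BL}.
\item[(I2)] $\|F-\E_\mu F\|_{L^q(\mu)}\le\sqrt q\,\|DF\|_{L^q(\mu)}$ for $q\ge2$, see \cite{BE,AS}.
\item[(I3)] A log-concave density on $\R$ with variance $\sigma^2$ is bounded by $1/\sigma$, see \cite{LV}.
\item[(I4)] $\E_\gamma\exp(F-\E_\gamma F)\le\E_\gamma\exp(\pi^2|DF|^2/8)$, see \cite{Pis}.
\item[(I5)] $\E_\gamma e^{-\Phi_1-\Phi_2}\ge\E_\gamma e^{-\Phi_1}\,\E_\gamma e^{-\Phi_2}$ for even convex $\Phi_1,\Phi_2\ge0$, see \cite{Roy}.
\item[(I6)] If $F_0,F_1,F_2\ge0$ are Borel and $F_1(y)F_2(y')\le F_0(\frac{y+y'}2)^2$ for all $y,y'\in\cW$, then $\E_\gamma F_1\,\E_\gamma F_2\le(\E_\gamma F_0)^2$, see \cite{FU}.
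\end{enumerate}
Finite-dimensional statements are transferred to $\cW$ as follows. Let $P_N$ be the projection of $\cH$ on the first $N$ Haar functions, and replace every $\xi(h)$ by $\xi(P_Nh)$. By \eqref{k}, Minkowski's inequality and dominated convergence, the resulting approximations of $\Phi_\e$ converge in every $L^q(\gamma)$. The same holds for the densities of $\mu_\e$, and for the fields $\rho_\e\ell'(z)$ and, if $p\ge2$, $\rho_\e\ell''(z)$, as random elements of $L^1(0,1;\cH)$.

For $p\ge2$ we put
\[
M=\rho_\e\,\ell''(z),\qquad m(t,x)=\E_{\mu_\e}M(t,x),\qquad Q(h)=\iint m\,(\K h)^2,\qquad \Lambda(\phi)=\iint\rho_\e\,\ell'(z)\,\phi .
\]

\begin{lemma}\label{basic}
Let $p\ge2$, $h\in\cH\setminus\{0\}$ and $\sigma(h)^2=\E_{\mu_\e}\xi(h)^2$. For $q\ge2$ and $\eta>0$,
\begin{gather}
\|\xi(h)\|_{L^q(\mu_\e)}\le\sqrt q\,|h|,\qquad m(t,x)\le C\rho_\e(x)x^{2-p},\label{mom}\\
\frac{|h|^4}{|h|^2+Q(h)}\le\sigma(h)^2\le|h|^2,\qquad \mu_\e\big(|\xi(h)|\le\eta\,\sigma(h)\big)\le2\eta.\label{CR}
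\end{gather}
If $F$ is a polynomial in finitely many variables $\xi(h_i)$ and $\psi(t,x,y)$ is bounded and measurable, then
\begin{equation}\label{BL}
\Var_{\mu_\e}F\le\E_{\mu_\e}\Big[\,|DF-\K^*(M\psi)|^2+\iint M\psi^2\Big].
\end{equation}
If $\phi(t,x)$ is bounded and deterministic, then
\begin{equation}\label{score}
\E_{\mu_\e}\Lambda(\phi)^2\le\iint m\,\phi^2 .
\end{equation}
\end{lemma}
\begin{proof}
It suffices to argue in finite dimension. The measure is even, so $\xi(h)$ and $\Lambda(\phi)$ are centred. Thus \eqref{mom} follows from (I2) and \eqref{k}. For any vector $h'$,
\[
\langle DF,h'\rangle=\langle DF-\K^*(M\psi),h'\rangle+\iint M\psi\,\K h',\qquad \langle(I+D^2\Phi_\e)h',h'\rangle=|h'|^2+\iint M(\K h')^2 .
\]
By the Cauchy--Schwarz inequality, the integrand in (I1) is bounded pointwise by the one in \eqref{BL}. This proves \eqref{BL}. The same argument with $F=\Lambda(\phi)$ and $\psi=\phi$ gives \eqref{score}, and with $F=\xi(h)$ and $\psi=0$ it gives $\sigma(h)\le|h|$.

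Let $U=|\xi|^2/2+\Phi_\e$. Integration by parts gives $\E_{\mu_\e}[\xi(h)\partial_hU]=|h|^2$ and $\E_{\mu_\e}(\partial_hU)^2=|h|^2+Q(h)$, whence the lower bound for $\sigma(h)$. Finally, marginals of log-concave measures are log-concave, so (I3) applies to $\xi(h)$.
\end{proof}

The next lemma rests on the covariance representation of Helffer and Sj\"ostrand \cite{HS}. It also uses the fact, exploited in \cite{CFM}, that the derivatives of an even function are centred, so that a Poincar\'e inequality applies to them. Matrices are measured in the operator norm.

\begin{lemma}\label{cov}
Let $\Phi$ and $G$ be smooth even functions on $\R^N$ with bounded third derivatives, with $\Phi$ convex. Let $\mu\propto e^{-|\xi|^2/2-\Phi}d\xi$ and $q\ge2$. For a vector field $w$ put $[w]_q=\sup_{|h|\le1}\|\langle w,h\rangle\|_{L^q(\mu)}$. Assume that
\begin{equation}\label{small}
\|D^3\Phi(w,\cdot,\cdot)\|_{L^q(\mu)}\le q^{-1/2}\,[w]_q\qquad\text{for every }w.
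\end{equation}
Then $|\Cov_\mu(e^{i\langle h,\xi\rangle},G)|\le\sqrt q\,|h|\,\|D^2G\|_{L^q(\mu)}$ for every $h\in\R^N$.
\end{lemma}
\begin{proof}
Let $\mathcal P_\tau$ be the semigroup of $d\xi_\tau=-(\xi_\tau+D\Phi(\xi_\tau))d\tau+\sqrt2\,dB_\tau$, which is reversible for $\mu$. Let $Z_{s,\tau}$ be the derivative of the flow from time $s$ to time $\tau$, and $Z_\tau=Z_{0,\tau}$. Convexity gives $\|Z_{s,\tau}\|\le e^{-(\tau-s)}$. The second derivative of the flow in the directions $h,h'$ is $-\int_0^\tau Z_{s,\tau}D^3\Phi(\xi_s)(Z_sh,Z_sh',\cdot)\,ds$, which is bounded.

Put $G_\tau=\mathcal P_\tau G$. By the Markov property, the conditional expectation of $Z_{s,\tau}^*DG(\xi_\tau)$ given the past at time $s$ is $DG_{\tau-s}(\xi_s)$. Hence
\[
D^2G_\tau(h,h')=\E\,D^2G(\xi_\tau)(Z_\tau h,Z_\tau h')-\int_0^\tau\E\,D^3\Phi(\xi_s)\big(DG_{\tau-s}(\xi_s),Z_sh,Z_sh'\big)\,ds .
\]
In particular $a(\tau)=\|D^2G_\tau\|_{L^q(\mu)}$ is locally bounded. Since $G_\tau$ is even, $\langle DG_\tau,h\rangle$ is centred, and (I2) gives $[DG_\tau]_q\le\sqrt q\,a(\tau)$. We use this bound, \eqref{small}, and the contractivity of $\mathcal P_s$ on $L^q(\mu)$ to obtain
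\[
a(\tau)\le e^{-2\tau}a(0)+\int_0^\tau e^{-2s}a(\tau-s)\,ds .
\]
Gronwall's lemma for $e^{2\tau}a(\tau)$ gives $a(\tau)\le e^{-\tau}a(0)$. For $F=e^{i\langle h,\xi\rangle}$ we conclude that
\[
|\Cov_\mu(F,G)|=\Big|\int_0^\infty\E_\mu\langle DF,DG_\tau\rangle\,d\tau\Big|\le|h|\int_0^\infty[DG_\tau]_q\,d\tau\le\sqrt q\,|h|\,a(0).\qedhere
\]
\end{proof}

\section{Removal of the weight}
\subsection{The case $1<p<2$}
\begin{proposition}\label{sub}
Let $1<p<2$. The measures $\nu_\e$ converge in total variation to a measure equivalent to $\gamma$ and independent of $\rho$. The functional
\[
J(u)=\tfrac12\|u\|^2+\E\iint[\ell(v^u)-\ell(\hat v)]
\]
is finite on $\U$, and $V_\e-J_\e(0)\to\inf J\in\R$. Every asymptotically optimal family is bounded in $\U$ and satisfies $J(u^\e)\to\inf J$. If $f=0$, it converges in $\U$ to the unique minimizer $\bar u$ of $J$, which is characterized by
\begin{equation}\label{mp}
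\bar u_t=-\E\Big[\int_0^1\!\!\int_t^TK(s-t,x)\,\ell'(v^{\bar u}(s,x))\,ds\,dx\,\Big|\,\F_t\Big]\qquad\text{for a.e. }t,\ \text{a.s.}
\end{equation}
\end{proposition}
\begin{proof}
Let $\bar G_x=\int_0^T[\ell(z(t,x))-\E_\gamma\ell(z(t,x))]dt$. By \eqref{young}, $x^{2p-2}|D\bar G_x|^2\le\int_0^T|xz|^{2p-2}dt$. Since $2p-2<2$, (I4) shows that $x^{p-1}\bar G_x$ has exponential moments of all orders, bounded uniformly in $x$. By Jensen's inequality for the finite measure $x^{1-p}dx$, the variable $\int_0^1|\bar G_x|dx$ has all exponential moments. So does $\iint|\ell(v)-\ell(z)|\le C\iint(1+|xz|^{p-1})$. Dominated convergence, applied to $\exp(-\int_0^1\rho_\e\bar G_xdx-\Psi_\e)$, proves the first assertion.

From \eqref{diff} and $|\ell(r+d)-\ell(r)|\le C(|r|^{p-1}|d|+|d|^p)$ we get
\[
\E\int_0^T|\ell(v^u(t,x))-\ell(\hat v(t,x))|\,dt\le Cx^{1-p}(1+\|u\|^p).
\]
The right side is integrable in $x$. Hence the functionals $J_\e-J_\e(0)$ are uniformly coercive and converge to $J$ uniformly on bounded sets. This gives the assertions on $V_\e$ and $J(u^\e)$.

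If $f=0$, then $J-\frac12\|\cdot\|^2$ is convex and locally bounded. So $J$ has a unique minimizer, and $\frac12\|u-\bar u\|^2\le J(u)-J(\bar u)$. Convexity and the last display allow differentiation under the integral sign, and \eqref{mp} is the equation $J'(\bar u)=0$.
\end{proof}
Since $K(t,x)=\partial_{x'}\Gamma_t(x,0)$, the right side of \eqref{mp} is the boundary flux of the adjoint state. Thus \eqref{mp} is the maximum principle of \cite{G} with the weight deleted.

\subsection{The case $2\le p<3$}
\begin{proposition}\label{conv}
Let $2\le p<3$. The measures $\nu_\e$ and $\mu_\e$ converge weakly on $\cW$ to equivalent measures $\nu$ and $\mu$, which do not depend on $\rho$. If $p>2$, then $\nu$ is not Gaussian.
\end{proposition}
\begin{proof}
\emph{Step 1: a modified cost.} Choose a smooth even convex function $\tilde\ell$ that equals $\ell$ outside $(-1,1)$, and put $\ell_x(r)=x^{-p/3}\tilde\ell(x^{1/3}r)$. Then
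\[
|\ell_x-\ell|\le Cx^{-p/3},\qquad 0\le\ell_x''(r)\le C(x^{-1/3}+|r|)^{p-2},\qquad|\ell_x'''|\le Cx^{1-p/3}.
\]
Fix $q$ so large that $p/3+2/q<1$. Then also $\alpha:=(p-2)(1+2/q)<1$. For $x_0\in(0,1)$ and a measurable weight $0\le b\le1$ put
\[
G_x=\int_0^T\ell_x(z(t,x))\,dt,\qquad\Phi^b=\int_0^{x_0}b(x)G_x\,dx,\qquad\mu^b\propto e^{-\Phi^b}\gamma .
\]
We first work on $P_N\cH$. There $G_x$ and $\Phi^b$ are smooth, even and convex, and their third derivatives are bounded by the last inequality in \eqref{young}.

Let $w$ be a vector field and $\phi(t)=\langle w,k_{t,x}\rangle$. Since $\phi(0)=0$, we have $\sup_t|\phi|^q\le q\int_0^T|\phi|^{q-1}|\phi'|dt$. H\"older's inequality and \eqref{k} give
\begin{equation}\label{sob}
\big\|\sup_t|\K_xw(t)|\,\big\|_{L^q(\mu^b)}\le Cx^{-1-2/q}\,[w]_q .
\end{equation}
Now $D^3\Phi^b(w,h,h')=\int_0^{x_0}\!\int_0^Tb\,\ell_x'''(z)\,\K_xw\,\K_xh\,\K_xh'\,dt\,dx$, and $\K_x$ is a contraction on $\cH$. Therefore
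\[
\|D^3\Phi^b(w,\cdot,\cdot)\|_{L^q(\mu^b)}\le C\,[w]_q\int_0^{x_0}x^{-p/3-2/q}\,dx .
\]
We fix $x_0$, independently of $b$ and $N$, so that \eqref{small} holds.

Next, $\|D^2G_x\|\le\sup_t\ell_x''(z(t,x))$. By (I2) the field $w(\xi)=\xi$ has $[w]_q\le\sqrt q$, so \eqref{sob} gives $\|D^2G_x\|_{L^q(\mu^b)}\le Cx^{-\alpha}$. Along $b_\lambda=(1-\lambda)b_0+\lambda b_1$ we have
\[
\frac d{d\lambda}\E_{\mu^{b_\lambda}}F=-\int_0^{x_0}(b_1-b_0)\Cov_{\mu^{b_\lambda}}(F,G_x)\,dx .
\]
Lemma \ref{cov} now yields
\begin{equation}\label{cauchy}
\big|\E_{\mu^{b_1}}e^{i\xi(h)}-\E_{\mu^{b_0}}e^{i\xi(h)}\big|\le C|h|\int_0^{x_0}|b_1-b_0|\,x^{-\alpha}\,dx .
\end{equation}

Letting $N\to\infty$, we obtain \eqref{cauchy} on $\cW$ for all weights with $\int_0^{x_0}b\,x^{-p}dx<\infty$. The first bound in \eqref{mom} holds for $\mu^b$ with the same proof, so these measures are tight by Kolmogorov's criterion. Consequently $\tilde\mu_\e:=\mu^{\rho_\e}$ converges weakly to a measure $\tilde\mu$ that does not depend on $\rho$.

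\emph{Step 2: the true cost.} We have $\nu_\e\propto e^{-\Theta_\e}\tilde\mu_\e$, where
\[
\Theta_\e=\iint\rho_\e\,[\ell(v)-1_{\{x<x_0\}}\ell_x(z)] .
\]
Let $\Theta$ be the same integral without $\rho_\e$, and let $0<\delta\le x_0$. By Proposition \ref{wp}, the part of $\Theta_\e$ over $\{x>\delta\}$ converges, uniformly on bounded subsets of $\cW$, to the corresponding part of $\Theta$, which is continuous. The parts over $\{x<\delta\}$ are bounded in absolute value by
\[
\Delta_\delta=C\int_0^T\!\!\int_0^\delta\big(x^{-p/3}+x^{2-p}|xz|^{p-1}\big)\,dx\,dt,
\]
and $\Theta_\e,\Theta\ge-\Delta_{x_0}$. The variables $xz(t,x)$ are uniformly sub-Gaussian under $\tilde\mu_\e$ and $\tilde\mu$. Since $p<3$, it follows that $\E\Delta_\delta\to0$ as $\delta\to0$, and by Jensen's inequality that $\E e^{2\Delta_{x_0}}\le C$, both uniformly over these measures. Hence
\[
\E_{\tilde\mu_\e}[Fe^{-\Theta_\e}]\to\E_{\tilde\mu}[Fe^{-\Theta}]
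\]
for bounded continuous $F$, and $\Theta$ is finite $\tilde\mu$-a.s. Thus $\nu_\e\to\nu\propto e^{-\Theta}\tilde\mu$, and $\nu$ is equivalent to $\tilde\mu$. The case $f=0$, $v^0=0$ gives the same for $\mu_\e$.

\emph{Step 3: tails.} Let $\zeta=\int_0^T\!\int_{x_0}^1z\,dx\,dt$. This is a continuous linear functional of the form $\xi(h)$ with $h\ne0$. By \eqref{mom}, $Q(h')\le C|h'|^2$ for all $h'$, so \eqref{CR} gives
\begin{equation}\label{nondeg}
\sigma(h')\ge c|h'|,\qquad h'\in\cH .
\end{equation}
With \eqref{mom} this shows that $\zeta$ has positive variance under $\mu$, so it is not constant under $\nu$. Since $\Theta\ge c|\zeta|^p-C-\Delta_{x_0}$, we have $\E_\nu e^{c|\zeta|^p}<\infty$. For $p>2$ this excludes a Gaussian law. (The same tail argument is used in \cite{OTTW}.)
\end{proof}

\begin{proposition}\label{sing}
Let $2\le p<3$.
\begin{enumerate}
\item[(a)] The measure $\nu$ is singular with respect to $\gamma$, and $\nu$-almost every path has quadratic variation $t$ along the dyadic partitions of $[0,T]$.
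\item[(b)] If $p>2$, then $\nu$ is not the law of a semimartingale.
\item[(c)] Put $a_\e=\log(1/\e)$ if $p=2$ and $a_\e=\e^{4-2p}$ if $p>2$. Every asymptotically optimal family satisfies $ca_\e\le\|u^\e\|^2\le Ca_\e$ for small $\e$.
\end{enumerate}
\end{proposition}
\begin{proof}
Almost sure statements can be proved under $\mu$. Let $\mathcal D_k$ be the set of dyadic subintervals of $[0,T]$ of length $T2^{-k}$.

\emph{Quadratic variation.} Let $I\in\mathcal D_k$ and $h=|I|^{-1/2}1_I$. By \eqref{young}, \eqref{mom} and \eqref{CR},
\[
0\le1-\sigma(h)^2\le Q(h)\le C\int_0^1x^{2-p}\big(1\wedge|I|x^{-2}\big)dx\le C2^{-k(3-p)/2}.
\]
Consider the sum of the squared increments of $y$ over the intervals of $\mathcal D_k$ up to a dyadic time $t$. Its mean under $\mu_\e$ is $t+O(2^{-k(3-p)/2})$. Its variance is $O(2^{-k})$, by \eqref{BL} with $\psi=0$. The resulting bound on its mean square distance from $t$ passes to $\mu$ and is summable in $k$. This proves the claim for dyadic $t$, and monotonicity extends it to all $t$.

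\emph{A variance deficit.} Let $e_I$ be the normalized Haar function of $I\in\mathcal D_k$, positive on the left half, and assume that $r:=2^{-k/2}\ge4L_0\e$. Put $M'=M\wedge(3-p)x^{2-p}$ and $Bh=\K^*(M'\K h)$. By \eqref{young}, $B$ is a nonnegative operator of norm at most $1$. We apply \eqref{BL} to $F=\xi(e_I)$ with $\psi=M'\K e_I/(2M)$, where $0/0=0$:
\[
\sigma(e_I)^2\le\E_{\mu_\e}\big[\,|e_I-\tfrac12Be_I|^2+\tfrac14\langle Be_I,e_I\rangle\big]\le1-\tfrac12\iint\E_{\mu_\e}[M']\,(\K e_I)^2 .
\]
Let $t$ lie in the second quarter of $I$, and let $x\in[r/4,r/2]$. Then $t-\inf I\ge Tx^2$, so $\K e_I(t,x)\ge c|I|^{-1/2}$. By \eqref{k}, \eqref{nondeg} and \eqref{CR}, we have $|z(t,x)|\ge c/x$ with probability at least $1/2$. Hence $\E_{\mu_\e}M'(t,x)\ge cx^{2-p}$, and
\begin{equation}\label{deficit}
1-\sigma(e_I)^2\ge c_0\,2^{-k(3-p)/2}
\end{equation}
for a constant $c_0>0$.

\emph{Singularity.} Put
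\[
X_k=\sum_{I\in\mathcal D_k}\big(1-\xi(e_I)^2\big),\qquad S_j=\sum_{k=0}^j2^{-k(3-p)/2}X_k,\qquad A_j=\sum_{k=0}^j2^{k(p-2)},
\]
and let $\Omega_j$ be the closed set $\{S_j\ge c_0A_j/2\}$. If $2^{-j/2}\ge4L_0\e$, then \eqref{deficit} and \eqref{BL} give $\E_{\mu_\e}S_j\ge c_0A_j$ and $\Var_{\mu_\e}S_j\le4A_j$. Under $\gamma$ the $\xi(e_I)$ are independent standard Gaussian variables, so $\E_\gamma e^{\lambda S_j}\le e^{\lambda^2A_j}$ for $\lambda\ge0$. Therefore
\begin{equation}\label{test}
\mu_\e(\Omega_j)\ge1-C/A_j,\qquad\gamma(\Omega_j)\le e^{-cA_j}.
\end{equation}
The first bound passes to $\mu$. Since $A_j\to\infty$, (a) follows.

\emph{Proof of (b).} In the same way $\mu(X_k<\frac{c_0}22^{k(p-1)/2})\le C2^{-k(p-2)}$. So $X_k\ge\frac{c_0}22^{k(p-1)/2}$ for all large $k$, $\nu$-a.s. A continuous semimartingale with quadratic variation $t$ is the sum of a Brownian motion and a process of finite variation. Write accordingly $\xi(e_I)=g_I+d_I$. Almost surely
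\[
\sum_{I\in\mathcal D_k}|d_I|=O(2^{k/2}),\qquad\max_{I\in\mathcal D_k}|g_I|=O(k),\qquad\sum_{I\in\mathcal D_k}(1-g_I^2)=O(k2^{k/2}),
\]
the last two by the Borel--Cantelli lemma. Hence $X_k\le O(k2^{k/2})$, a contradiction if $p>2$.

\emph{Proof of (c).} Take the largest $j$ with $2^{-j/2}\ge4L_0\e$, so that $A_j\ge ca_\e$. By Proposition \ref{gibbs} and \eqref{test}, the law $P$ of $Y^{u^\e}$ satisfies $P(\Omega_j)\ge1/2$ for small $\e$. Then
\[
\tfrac12\|u^\e\|^2\ge\Ent(P|\gamma)\ge P(\Omega_j)\log\frac1{\gamma(\Omega_j)}-\log2\ge ca_\e .
\]
For the upper bound let $u=u^\e$. Since $J_\e(u)\le J_\e(0)+1$ and $\ell$ is convex,
\[
\tfrac12\|u\|^2\le1-\E\iint\rho_\e\,\ell'(\hat v)(v^u-\hat v).
\]
If $p>2$, the last term is at most $C(1+\|u\|)\int_0^1\rho_\e x^{1-p}dx\le C(1+\|u\|)\e^{2-p}$, by \eqref{diff} and \eqref{young}. If $p=2$, it is at most $C(1+\|u\|)+|\E\langle\K^*(\rho_\e z),u\rangle|$, with $z$ evaluated at $y=W$. The second bound in \eqref{young} gives
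\begin{align*}
\E|\K^*(\rho_\e z)|^2&=\int_0^1\!\!\int_0^1\rho_\e(x)\rho_\e(x')\int_0^T\!\!\int_0^T\langle k_{t,x},k_{s,x'}\rangle^2\,dt\,ds\,dx\,dx'\\
&\le C\int_0^1\!\!\int_0^1\frac{\rho_\e(x)\rho_\e(x')}{(x\vee x')^2}\,dx\,dx'\le C\log\frac1\e .
\end{align*}
In both cases $\|u\|^2\le Ca_\e$.
\end{proof}

\subsection{The case $p\ge3$}
Put $R_\e=\int_0^1\rho_\e x^{2-p}dx$ and $\bar m_\e=1+\iint m$. For $p\ge3$ we have $R_\e\to\infty$. We first improve the bound on $m$ in \eqref{mom}.

\begin{lemma}\label{mass}
Let $p\ge3$. Then $\bar m_\e^{(p-2)/2}=o(R_\e)$, and $\iint x^{2-\delta}m\le C$ for some $\delta\in(0,1)$.
\end{lemma}
\begin{proof}
For $p=3$ both claims follow from \eqref{mom}. Let $p>3$. For $r=2^{-j}$, $j\ge0$, let $\Phi^{(r)}$ be the part of $\Phi_\e$ over $\{r/2<x<r\}$, and put $g_r=r^{2-p}\int_{r/2}^r\rho_\e\,dx$. By Jensen's inequality and (I5),
\[
\E_{\mu_\e}\Phi^{(r)}\le\log\frac{\E_\gamma e^{-(\Phi_\e-\Phi^{(r)})}}{\E_\gamma e^{-\Phi_\e}}\le-\log\E_\gamma e^{-\Phi^{(r)}}\le\E_{\gamma'}\Phi^{(r)}+\Ent(\gamma'|\gamma)
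\]
for every probability measure $\gamma'$. If $g_r\le1$, the choice $\gamma'=\gamma$ gives the bound $Cr^{-2}g_r$.

If $g_r>1$, fix an integer $d\ge1$ and put $\lambda=g_r^{-1/p}$ and $N=\lceil r^{-2}\lambda^{-1/d}\rceil$. Let $\Pi$ be the projection of $\cH$ on the functions that are polynomials of degree less than $d$ on each of $N$ equal subintervals. By \eqref{k}, for $x\ge r/2$,
\[
|k_{t,x}-\Pi k_{t,x}|\le C_dN^{-d}x^{-1-2d}\le C_d\lambda/x .
\]
Let $\gamma'$ be the Gaussian measure obtained by multiplying the component of the noise in $\Pi\cH$ by $\lambda$. Then $\E_{\gamma'}\Phi^{(r)}\le C_d\lambda^pr^{-2}g_r=C_dr^{-2}$ and $\Ent(\gamma'|\gamma)\le dN\log(1/\lambda)$.

Since $d$ is arbitrary, in both cases $\E_{\mu_\e}\Phi^{(r)}\le C_\eta r^{-2}g_r^\eta$ for every $\eta\in(0,1)$. H\"older's inequality gives
\[
\int_0^T\!\!\int_{r/2}^rm\le C(r^{p-2}g_r)^{2/p}\big(\E_{\mu_\e}\Phi^{(r)}\big)^{(p-2)/p}\le C_\eta\,g_r^\beta,\qquad\beta=\frac2p+\eta\,\frac{p-2}p .
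\]
Choose $\eta$ so small that $\beta(p-2)<2$. By {\bf(B)}, $g_r\le Cr^{3-p}(1\wedge(r/\e)^\kappa)$ and $R_\e\ge c\e^{3-p}$. Summing over $r$ we obtain $\bar m_\e\le C\e^{(3-p)\beta}\le CR_\e^\beta$, which proves the first claim. Also $\iint x^{2-\delta}m\le C\sum_rr^{2-\delta-(p-3)\beta}$, which is finite for small $\delta$.
\end{proof}

\begin{proposition}\label{triv}
If $p\ge3$, then $\mu_\e$ converges weakly to the Dirac mass at the zero path.
\end{proposition}
\begin{proof}
The family is tight by \eqref{mom}, so it suffices to show that $\sigma(h)\to0$ for every bounded $h$. Fix $\eta\in(0,1)$. For each $x\in(0,1)$, \eqref{young} gives
\[
\int_0^TQ(k_{t,x})\,dt=\int_0^T\!\!\int_0^1m(s,x')\,|\K_xk_{s,x'}|^2\,dx'\,ds\le C\bar m_\e x^{-2}.
\]
By Markov's inequality, \eqref{k} and \eqref{CR}, we have $\sigma(k_{t,x})\ge c(\eta/\bar m_\e)^{1/2}x^{-1}$ outside a set of times of measure at most $\eta+Tx^2$. Put $s_\e=c\,\eta^{3/2}\bar m_\e^{-1/2}$, and let $\chi(t,x,y)$ be the indicator of $\{|z(t,x)|\ge s_\e/x\}$. The last bound in \eqref{CR} yields
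\begin{equation}\label{bad}
\E_{\mu_\e}\int_0^T(1-\chi(t,x))\,dt\le C\eta+Tx^2 .
\end{equation}

The probability densities $\pi_\e(x)=\rho_\e(x)x^{2-p}/R_\e$ on $(0,1)$ concentrate at $0$. Where $\chi=1$ we have $M\ge R_\e s_\e^{p-2}\pi_\e$. We apply \eqref{BL} to $F=\xi(h)$ with the bounded field $\psi=\pi_\e(x)h(t)\chi/M$, where $0/0=0$. By Lemma \ref{mass},
\[
\iint M\psi^2\le\frac{|h|^2}{R_\e s_\e^{p-2}}\longrightarrow0 .
\]
Moreover
\[
h-\K^*(M\psi)=\int_0^1\pi_\e(x)\big[(h-\K_x^*h)+\K_x^*\big(h(1-\chi(\cdot,x))\big)\big]dx .
\]
By Jensen's inequality and \eqref{bad}, the mean square of this vector is at most
\[
2\int_0^1\pi_\e(x)\big[\,|h-\K_x^*h|^2+|h|_\infty^2(C\eta+Tx^2)\big]dx .
\]
Thus $\limsup_{\e\to0}\sigma(h)^2\le C\eta|h|_\infty^2$, and $\eta$ is arbitrary.
\end{proof}

It remains to restore $f$ and $v^0$, which destroy convexity and symmetry. We use the Pr\'ekopa--Leindler inequality (I6) in the manner of Maurey \cite{Mau} and of Bobkov and Ledoux \cite{BoL}.

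\begin{proposition}\label{comp}
If $p\ge3$, then $\E_{\mu_\e}(d\nu_\e/d\mu_\e)^2\le C$.
\end{proposition}
\begin{proof}
Put $\Gamma^{s,x'}(t,x)=\Gamma_{t-s}(x,x')1_{\{t>s\}}$ and
\[
L=|\Lambda(e^{\cdot A}v^0)|+|f|_\infty\int_0^T\!\!\int_0^\infty|\Lambda(\Gamma^{s,x'})|\,dx'\,ds+\iint\rho_\e\,(x^2|z|^{p-2}+x^p).
\]
We claim that $\E_{\mu_\e}L\le C$. For the first and third terms this follows from \eqref{score} and Lemma \ref{mass}. For the second, the integral $\Lambda(\Gamma^{s,x'})$ converges absolutely for almost all $(s,x',y)$, so \eqref{score} extends to it by truncation and Fatou's lemma. Let $\omega(x)=x^{1-\delta}+x^3$, with $\delta$ from Lemma \ref{mass}. For $x\le1$, H\"older's inequality and \eqref{heat} give $e^{sA}\omega(x)\le Cxs^{-\delta/2}$, and hence
\[
\int_0^T\!\!\int_0^\infty\omega(x')\,\Gamma_s(x,x')^2\,dx'\,ds\le Cx\int_0^Ts^{-(1+\delta)/2}\Big(1\wedge\frac x{\sqrt s}\Big)ds\le Cx^{2-\delta}.
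\]
Since $1/\omega$ is integrable on $(0,\infty)$, the Cauchy--Schwarz inequality bounds the mean of the second term by $C(\iint x^{2-\delta}m)^{1/2}$. The claim follows.

Let $y,y'\in\{\Phi_\e<\infty\}$, and let $z',n'$ be the fields associated with $y'$. By \eqref{mild},
\begin{equation}\label{lin}
\Big|\iint\rho_\e\,\ell'(z)\,n'\Big|\le L(y).
\end{equation}
Taking $y'=y$ and using Taylor's formula, we get $\Psi_\e\le CL$. So $\E_{\mu_\e}e^{-\Psi_\e}\ge c$ by Jensen's inequality.

For general $y'$ put $d=z'-z$. Convexity of $\ell$ and \eqref{lin} give
\[
-\Psi_\e(y')\le-\iint\rho_\e\,\ell'(z')\,n'\le L(y)+C\iint\rho_\e\,x\,\big(|z|^{p-2}|d|+|d|^{p-1}\big).
\]
For $p\ge2$ one has $\ell(z)+\ell(z')-2\ell(\frac{z+z'}2)\ge c(|z|^{p-2}d^2+|d|^p)$. By Young's inequality there is therefore a constant $C_1$ such that
\[
-2\Psi_\e(y')\le C_1L(y)+\Phi_\e(y)+\Phi_\e(y')-2\Phi_\e\Big(\frac{y+y'}2\Big).
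\]
We apply (I6) with $F_0=e^{-\Phi_\e}$, $F_1=e^{-C_1L-\Phi_\e}$ and $F_2=e^{-2\Psi_\e-\Phi_\e}$, all set to zero where $\Phi_\e=\infty$. It gives
\[
\E_{\mu_\e}e^{-2\Psi_\e}\le\big(\E_{\mu_\e}e^{-C_1L}\big)^{-1}\le\exp(C_1\E_{\mu_\e}L)\le C .
\]
Since $d\nu_\e/d\mu_\e=e^{-\Psi_\e}/\E_{\mu_\e}e^{-\Psi_\e}$, the proof is complete.
\end{proof}

\subsection{Main result}
\begin{theorem}\label{main}
Assume {\bf(A)} and {\bf(B)}, and let $(u^\e)$ be asymptotically optimal for \eqref{state}--\eqref{cost}. As $\e\to0$, the process $Y^{u^\e}=W+\int_0^\cdot u^\e_sds$ converges in law in $\cW$. Its limit law $\nu$ depends neither on $\rho$ nor on the family $(u^\e)$. The states converge in law in $L^p((0,T)\times(\delta,1))$ for every $\delta\in(0,1)$. Moreover:
\begin{enumerate}
\item[(i)] If $1<p<2$, then $\nu$ is equivalent to $\gamma$, the convergence holds in total variation, and $\|u^\e\|$ stays bounded. If in addition $f=0$, then $u^\e$ converges in $\U$ to the unique solution of \eqref{mp}.
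\item[(ii)] If $2\le p<3$, then $\nu$ is singular with respect to $\gamma$ and is carried by paths with dyadic quadratic variation $t$. The energy $\|u^\e\|^2$ is of exact order $\log(1/\e)$ for $p=2$ and $\e^{4-2p}$ for $p>2$. For $p>2$, $\nu$ is neither Gaussian nor the law of a semimartingale.
\item[(iii)] If $p\ge3$, then $\sup_{t\le T}|W_t+\int_0^tu^\e_sds|\to0$ in probability. The states converge in probability to the deterministic solution of \eqref{state} with $v(t,0)=0$.
\end{enumerate}
If $p\ge2$, then $J_\e(u)-V_\e\to\infty$ for every fixed $u\in\U$.
\end{theorem}
\begin{proof}
By Proposition \ref{gibbs}, the laws of $Y^{u^\e}$ and the measures $\nu_\e$ have the same limits. Part (i) is Proposition \ref{sub}, and part (ii) follows from Propositions \ref{conv} and \ref{sing}. If $p\ge3$ and $\eta>0$, Propositions \ref{comp} and \ref{triv} give
\[
\nu_\e(|y|_\infty>\eta)\le C\mu_\e(|y|_\infty>\eta)^{1/2}\to0,
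\]
which proves (iii) for the inputs. The assertions on the states follow from Proposition \ref{wp}.

Finally let $p\ge2$ and $u\in\U$. By \eqref{ent}, $\Law Y^u$ is absolutely continuous with respect to $\gamma$, hence singular with respect to $\nu$. Lower semicontinuity of the entropy and \eqref{ent} give $\liminf(J_\e(u)-V_\e)\ge\Ent(\Law Y^u|\nu)=\infty$.
\end{proof}

The proof uses the quadratic control cost, the absence of constraints on the control and the boundedness of $f$. We make no claim when one of these is dropped. In case (ii) we prove convergence in law only.

\section{Applications}
\subsection{Example 1}
Take the weight of \cite{FG,G}, that is $\rho(x)=(x\wedge1)^{1+\theta}$ with $0<\theta<1$, and let $f$ and $v^0$ satisfy {\bf(A)}. Hypothesis {\bf(B)} holds for $p<2+\theta$, in particular for the quadratic cost. For $p=2$ the law of the optimally controlled temperature has a limit independent of $\theta$. No admissible control produces the limit input, and the energy spent in approaching it grows like $\log(1/\e)$. The quadratic cost is thus the first power for which the weight cannot be removed within $\U$.

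\subsection{Example 2}
Take $\rho=1_{[1,\infty)}$, so that the temperature is penalized on $(\e,1)$ only, and let $f$ and $v^0$ satisfy {\bf(A)}. Now {\bf(B)} holds for every $p$. For the cubic or the quartic cost the optimally controlled temperature becomes deterministic as $\e\to0$, although the price of the control is fixed. The limit boundary input is zero for every such $f$ and $v^0$. In the limit the control only cancels the noise, and it does nothing to cool the interior.

\end{document}
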